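\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf The inertial-like proximal point method with constant step and arbitrary parameters in $[0,1]$ has worst-case rate $\exp(-\Theta((\log\log n)^2))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial-like proximal point method of Tang and Zhang seeks a null point of $A+B$ in a Hilbert space, where $A$ is maximal monotone and $B$ is $\gamma$-cocoercive. It applies a forward-backward step to $\theta_nx_n+(1-\theta_n)x_{n-1}$, with no condition on $\theta_n\in[0,1]$. We determine what this freedom costs. Assume that a null point exists and that the step size is a constant in $(0,2\gamma)$. We prove that the residual of the last iterate tends to zero uniformly over all operators and all parameter sequences. Relative to the initial distance, its worst-case value is $\exp(-\Theta((\log\log n)^2))$. This decays faster than every negative power of $\log n$ and more slowly than every negative power of $n$, although the best iterate always has residual $O(n^{-1/2})$. The lower bound, in which the dimension is not fixed, holds for $B=0$ and uses at most $\log_2n$ nonzero parameters. For convex minimization with step at most $\gamma$, the worst-case rate is $\Theta(n^{-1/2})$.

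\vskip.15in\noindent
{\em Mathematics Subject Classification:} 47H05; 47H09; 47J25; 65K15; 90C60.

\noindent{\em Keywords:} null point problems; inertial-like methods; last-iterate convergence; lower complexity bounds.
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $A:H\to2^H$ be maximal monotone. Let $B:H\to H$ be {\it $\gamma$-cocoercive}, that is, $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$. The {\it null point problem} asks for $x^*$ such that
\begin{equation}\label{prob}
0\in(A+B)x^*.
\end{equation}
We write $\Omega$ for its solution set. For a step size $\tau\in(0,2\gamma)$ put
\[
J^A_\tau=(I+\tau A)^{-1},\qquad T=J_\tau^A(I-\tau B),\qquad r(x)=\|x-Tx\|,\qquad \nu=1-\frac{\tau}{2\gamma}.
\]
We call $r(x)$ the {\it residual} of $x$. Two standard facts will be used; see \cite{BC}.

{\bf Fact 1:} The fixed point set of $T$ is $\Omega$, and
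\begin{equation}\label{avg}
\|Tx-Ty\|^2+\nu\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2,\qquad x,y\in H.
\end{equation}

{\bf Fact 2:} Since $J_\tau^A$ and $I-\tau B$ are nonexpansive,
\[
r(Tx)\le\tau\dist(0,(A+B)Tx)\le r(x).
\]

For the forward-backward method $x_{n+1}=Tx_n$, Fact 1 makes the squared residuals summable and Fact 2 makes them nonincreasing. Hence $r(x_n)=O(n^{-1/2})$. This argument goes back to Br\'ezis and Lions \cite{BL}, and Gu and Yang \cite{GY} found the exact worst case for $B=0$.

Alvarez and Attouch \cite{AA} added an inertial term $\alpha_n(x_n-x_{n-1})$, with $0\le\alpha_n\le\alpha<1$, to the proximal point method. They proved weak convergence when $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$, and also when $\{\alpha_n\}$ is nondecreasing and $\alpha<1/3$. Complexity estimates under restrictions of the second kind were obtained by Chen, Ma and Yang \cite{CMY} and by Maul\'en, Fierro and Peypouquet \cite{MFP}.

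To dispense with such restrictions, Tang and Zhang \cite{TZ} proposed the {\it inertial-like} method
\begin{equation}\label{alg}
w_n=\theta_nx_n+(1-\theta_n)x_{n-1},\qquad x_{n+1}=Tw_n,\qquad n\ge1,
\end{equation}
in which $\{\theta_n\}\subset[0,1]$ is arbitrary. (They also let the step size vary.) This is a mean value process in the sense of Mann \cite{M}. The general convergence theorems of Combettes and Pennanen \cite{CP} and Combettes and Glaudin \cite{CG} impose conditions on the weights, and some condition is needed for convergence of $\{x_n\}$ itself. In particular, the weak convergence stated in \cite[Theorem 3.1]{TZ} fails for $\theta_n\equiv0$; see Example 5.1. What can be hoped for in general is that $x_n$ is an approximate solution for all large $n$. The classical argument does not show this, because the residual of \eqref{alg} is not monotone.

\vskip1mm
{\bf Question 1.1.} Does the residual of \eqref{alg} tend to zero for every choice of $\{\theta_n\}\subset[0,1]$? Is there a rate that does not depend on this choice, and what is it?
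\vskip1mm

We answer this question for constant step sizes. Fix $\gamma$ and $\tau$. Let $R_n$ be the supremum of $r(x_n)$ over all Hilbert spaces, all $A$ and $B$ as above, all $\{\theta_j\}\subset[0,1]$, and all $x_0,x_1$ within distance $1$ of a common solution. Theorems \ref{upper} and \ref{lower} give, for all large $n$,
\begin{equation}\label{main}
\exp\big(-55(\log\log n)^2\big)\le R_n\le\exp\big(-\tfrac1{800}(\log\log n)^2\big).
\end{equation}
Thus a uniform guarantee exists, but it is not polynomial. A single operator and a single parameter sequence satisfy the lower bound for infinitely many $n$. By contrast, the rate is $O(n^{-1/2})$ for the best iterate, for affine $T$, and for convex minimization with $\tau\le\gamma$. We know of no earlier last-iterate bound for \eqref{alg} that is uniform over all parameter sequences. Gaps between the last iterate and other outputs are known for different methods: a polynomial gap for the extragradient method \cite{GPDO}, and the absence of a uniform last-iterate rate for optimistic multiplicative weights \cite{Cai}.

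Section 2 contains three general lemmas. Both inequalities in \eqref{main} are proved in Section 3. Section 4 treats convex optimization and variational inequalities, and Section 5 gives examples.

\section{Preliminaries}

Logarithms without a subscript are natural. We write $U$ for the closed unit ball of $H$. Let $T$ be nonexpansive with $T0=0$. For $\epsilon>0$ define
\[
Z(\epsilon)=\{x\in U:r(x)\le\epsilon\},\qquad K(\epsilon)=\overline{\operatorname{conv}}\,Z(\epsilon).
\]
The set $Z(\epsilon)$ is invariant under $T$ but need not be convex. The set $K(\epsilon)$ is convex but need not be invariant. The first lemma compares them. Part (a) is a Hilbert space form of the convex approximation property \cite{Br}, and part (b) is a Br\o ndsted--Rockafellar estimate in the spirit of \cite{BS}.

\begin{lemma}\label{hull}
Let $p\in K(\epsilon)$.
\begin{itemize}
\item[(a)] $\|Ty-p\|^2\le\|y-p\|^2+4\epsilon$ for all $y\in U$. In particular, $r(p)\le2\sqrt\epsilon$.
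\item[(b)] For every $\delta>0$ there is $y\in Z(2\epsilon/\delta)$ with $\|y-p\|\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
If $p\in Z(\epsilon)$, then $\|Ty-p\|^2\le\|Ty-Tp\|^2+4\epsilon\le\|y-p\|^2+4\epsilon$. The difference $\|Ty-p\|^2-\|y-p\|^2$ is affine and continuous in $p$, which gives (a).

For (b), put $\mu=\delta^2/(2\epsilon)$ and let $y\in U$ be the fixed point of the contraction $(p+\mu T(\cdot))/(1+\mu)$. Then $\|y-p\|=\mu r(y)$ and $\|Ty-p\|=(1+\mu)r(y)$. Part (a) gives $\mu r(y)^2\le2\epsilon$. Hence $r(y)\le2\epsilon/\delta$ and $\|y-p\|\le\delta$.
\end{proof}

A function within $\varepsilon$ of a convex function satisfies Jensen's inequality up to $\varepsilon$. If it is also semiconcave, the error is proportional to the weight.

\begin{lemma}\label{jensen}
Let $f,g:\mathbb R\to\mathbb R$ and $Q,\varepsilon\ge0$. Suppose that $g$ is convex, that $f(s)-Qs^2$ is concave, that $g\le f$ on $\mathbb R$, and that $f\le g+\varepsilon$ on $[0,1]$. Then
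\[
f(\theta)\le(1-\theta)f(0)+\theta f(1)+\theta\big(\varepsilon+3\sqrt{\varepsilon Q}\big),\qquad\theta\in[0,1].
\]
\end{lemma}

\begin{proof}
We always have $f(\theta)\le g(\theta)+\varepsilon\le(1-\theta)f(0)+\theta f(1)+\varepsilon$. This suffices when $\varepsilon\le Q\theta^2$, so assume $Q\theta^2\le\varepsilon$.

By concavity there is $a$ such that $f(s)\le f(0)+as+Qs^2$ for all $s$. For $s>0$,
\[
f(0)-as+Qs^2\ge g(-s)\ge(1+s)g(0)-sg(1)\ge(1+s)(f(0)-\varepsilon)-sf(1).
\]
Thus $a\le f(1)-f(0)+\varepsilon+\varepsilon/s+Qs$. Minimizing over $s$ gives $a\le f(1)-f(0)+\varepsilon+2\sqrt{\varepsilon Q}$. Finally, $Q\theta^2\le\theta\sqrt{\varepsilon Q}$.
\end{proof}

\begin{lemma}[Crandall and Liggett \cite{CL}]\label{CL}
Let $A$ be maximal monotone, let $N$ be a positive integer, and let $y:[0,N]\to H$ be a $C^1$ curve with $-\dot y(t)\in Ay(t)$ for all $t$. Then
\[
\|(J_1^A)^Ny(0)-y(N)\|\le2\sqrt N\,\|\dot y(0)\|.
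\]
\end{lemma}

\section{Main Results}

\subsection{Motivation of the Rate}

When the parameters are small, the even and the odd iterates form two weakly coupled orbits of $T$. Both move slowly after a long time. However, a point between two slow points can be faster than either of them, so the coupling can raise the frequency of an oscillation.

Our lower bound doubles the frequency of a small oscillation with one inertial-like step and almost no loss of amplitude. Before this can be repeated, one must wait for a larger oscillation, of frequency $\omega$ say, to move on. During a wait of length $1/\omega$ the resolvent damps all frequencies above $\sqrt\omega$. So one can pass from $\omega$ to a fixed power of $\omega$, and this costs a factor polynomial in $\log n$ in amplitude. The small oscillation then takes the role of the large one. About $\log\log n$ such levels lead from polynomially small frequencies to large ones, and the total loss is $(\log n)^{-O(\log\log n)}$.

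The upper bound shows that a comparable loss occurs in each of about $\log\log n$ time windows. Its main tool is an average of squared distances to the sets $Z(\epsilon)$ over many scales $\epsilon$. Such an average does not increase under $T$, and it is almost convex.

\subsection{Conventions, Algorithm and Statements}

{\bf C1:} $A$ is maximal monotone, $B$ is $\gamma$-cocoercive, and the step size $\tau\in(0,2\gamma)$ is constant.

\noindent{\bf C2:} There is $z\in\Omega$. We put $D=\max\{\|x_0-z\|,\|x_1-z\|\}$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 3.1} (Tang and Zhang \cite{TZ}, with constant step)
\smallskip\hrule\smallskip
{\bf Initialization:} Take $x_0,x_1\in H$.

{\bf Iterative Step:} For $n\ge1$, take any $\theta_n\in[0,1]$ and define $w_n$ and $x_{n+1}$ by \eqref{alg}.
\smallskip\hrule\medskip

\begin{theorem}\label{upper}
Assume {\bf C1}--{\bf C2}. There is $n_0$, depending only on $\nu$, such that every run of Algorithm 3.1 satisfies
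\[
r(x_{n+1})\le\|w_n-x_{n+1}\|\le D\exp\big(-\tfrac1{700}(\log\log n)^2\big),\qquad n\ge n_0.
\]
Consequently $\dist(0,(A+B)x_n)\to0$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$.
\end{theorem}

\begin{theorem}\label{lower}
Let $H$ be infinite-dimensional, $B=0$ and $\tau>0$.
\begin{itemize}
\item[(i)] For every sufficiently large $n$ there are a maximal monotone $A$ with $0\in A0$, points $x_0,x_1\in U$, and parameters in $[0,1]$ for which Algorithm 3.1 gives
\begin{equation}\label{low}
r(x_n)\ge\exp\big(-55(\log\log n)^2\big).
\end{equation}
At most $\log_2n$ of the parameters are nonzero, and their sum is at most $1/4$.
\item[(ii)] There are a single maximal monotone $A$ with $0\in A0$, points $x_0,x_1\in U$, and a sequence $\{\theta_n\}\subset[0,1]$ for which \eqref{low} holds for infinitely many $n$.
\end{itemize}
\end{theorem}

\subsection{Convergence Analysis}

Only \eqref{avg} is needed for the estimates in this subsection. The case $D=0$ is trivial. After translating and scaling we may assume that $z=0$ and $D=1$, so all $x_n$ and $w_n$ lie in $U$. Write
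\[
d_n=x_n-x_{n-1},\qquad e_n=w_n-x_{n+1},\qquad q_n=\|d_{n+1}\|+(1-\theta_n)\|d_n\|,
\]
and $S(m,n)=\sum_{j=m}^n\theta_j$. Note that $r(x_{n+1})\le r(w_n)=\|e_n\|$. The first lemma handles windows in which the sum of the parameters is large.

\begin{lemma}\label{energy}
The following statements hold.
\begin{itemize}
\item[(a)] $\|e_n\|\le q_n$ and $q_{n+1}\le q_n$.
\item[(b)] $\nu\sum_{j=1}^n\|e_j\|^2\le2+S(1,n)$ and $\min_{1\le j\le n}\|e_j\|^2\le2/(\nu n)$.
\item[(c)] If $1\le m\le n$, $y\in U$, and $\|x_{m-1}-y\|,\|x_m-y\|\le a$, then
\[
q_n^2\le\frac{240}\nu\Big(\frac{a^2}{1+S(m,n)}+r(y)\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $e_j=-d_{j+1}-(1-\theta_j)d_j$ and
\begin{equation}\label{dw}
w_{j+1}-w_j=\theta_{j+1}d_{j+1}+(1-\theta_j)d_j=(1-\theta_{j+1})(1-\theta_j)d_j-\theta_{j+1}e_j.
\end{equation}
Since $\|d_{j+2}\|\le\|w_{j+1}-w_j\|$, part (a) follows.

In the setting of (c), put $\epsilon=r(y)\le2$ and $S=S(m,n)$. Define $y_{m-1}=y_m=y$ and $y_{j+1}=Ty_{j-1}$. Then $r(y_j)\le\epsilon$ and $\|y_j-y_{j-1}\|\le\epsilon$. Let $v_j=\|x_j-y_j\|^2$ and $f_j=\|e_j-(y_{j-1}-y_{j+1})\|$. By \eqref{avg} and convexity,
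\begin{equation}\label{v}
v_{j+1}\le\theta_j(v_j+4\epsilon)+(1-\theta_j)v_{j-1}-\nu f_j^2.
\end{equation}
Define weights backwards by $p_{n+1}=1$ and $p_j=1-(1-\theta_j)p_{j+1}\in[\theta_j,1]$. By \eqref{v}, the numbers $E_j=p_jv_j+(1-p_j)v_{j-1}$ satisfy $E_{j+1}\le E_j+4\theta_j\epsilon-\nu p_{j+1}f_j^2$. Therefore
\begin{equation}\label{weighted}
\nu\sum_{j=m}^np_{j+1}f_j^2\le a^2+4S\epsilon.
\end{equation}

Take first $m=1$, $y=0$ and $a=1$. Then \eqref{v} gives $v_{j+1}\le v_{j-1}+\theta_j-\nu\|e_j\|^2$, and summing proves the first claim of (b). The second follows from \eqref{weighted}, because $p_{n+1}=1$ and $p_j+p_{j+1}\ge1$.

We return to (c). As $q_n$ does not depend on $\theta_{n+1}$, we may set $\theta_{n+1}=1$. Then $S':=\sum_{j=m}^n\theta_{j+1}\ge\max\{1,S\}$. From \eqref{weighted} and $\|e_j\|\le f_j+\epsilon$ we get
\[
W:=\sum_{j=m}^n\theta_{j+1}\|e_j\|^2\le\nu^{-1}(2a^2+12S'\epsilon).
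\]
Put $b_j=(1-\theta_j)\|d_j\|$. By \eqref{dw}, $b_{j+2}^2\le(1-\theta_{j+1})b_j^2+\theta_{j+1}\|e_j\|^2$. Also $b_m\le2a$ and $b_{m+1}\le2a+\epsilon$. Hence
\[
\sum_{j=m}^n\theta_{j+1}b_j^2\le b_m^2+b_{m+1}^2+W\le12a^2+4\epsilon+W.
\]
Finally, $q_n^2\le q_j^2\le2\|e_j\|^2+8b_j^2$ for $j\le n$. It follows that $S'q_n^2\le\nu^{-1}(116a^2+152S'\epsilon)$, which proves (c).
\end{proof}

The next lemma handles windows in which the sum of the parameters is small. It says that iterates near a set of very good approximate solutions end much nearer to a set of fairly good ones.

\begin{lemma}\label{tube}
Let $1\le m\le n$, $0<\ell\le1$ and $0<\kappa\le\epsilon$. Let $L\ge3$ be an integer with $(n-m+1)\kappa\le\ell^2/L$. Suppose that $x_{m-1}$ and $x_m$ belong to $Z(\epsilon)$ and lie within distance $\ell$ of $K(\kappa)$. Then, for $j=n$ and $j=n+1$,
\[
\dist^2\Big(x_j,K\big(\epsilon(20L/\ell)^L\big)\Big)\le330L^{-1/4}\big(S(m,n)+\log_2(8/\ell)\big)\ell^2.
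\]
\end{lemma}

\begin{proof}
{\bf Step 1. Coordinates along a segment.}
Choose $z_0,z_1\in K(\kappa)$ within distance $\ell$ of $x_{m-1},x_m$, respectively, and put $z(t)=(1-t)z_0+tz_1$. Define
\[
t_{m-1}=\ell/4,\qquad t_m=1-\ell/4,\qquad t_{j+1}=\theta_jt_j+(1-\theta_j)t_{j-1}.
\]
The even and the odd subsequences of $\{t_j\}$ are monotone and stay in $[\ell/4,1-\ell/4]$. In $\mathbb R\times H$ set
\[
X_j=(t_j,x_j),\qquad W_j=\theta_jX_j+(1-\theta_j)X_{j-1},\qquad\widehat T(t,x)=(t,Tx),
\]
so that $X_{j+1}=\widehat TW_j$.

The two initial offsets $x_j-z(t_j)$ have norm at most $3\ell/2$. By Lemma \ref{hull}(a), the larger of two consecutive squared offsets grows by at most $4\kappa$ per step. Hence $X_{m-1},\dots,X_{n+1}$ and $W_m,\dots,W_n$ lie in the convex set
\[
V=\{(t,x)\in[0,1]\times U:\|x-z(t)\|\le2\ell\}.
\]

{\bf Step 2. The potential.}
Put $\lambda=L^{-1/4}$ and $\delta=\ell/(10L)$. For $0\le i\le L$ let $Z_i=Z(\epsilon(2/\delta)^i)$ and $K_i=\overline{\operatorname{conv}}\,Z_i$. For $X=(t,x)$ and $P=(t',p)$ write $\xi=x-z(t)$ and $\zeta=p-z(t')$. For $h>0$ define
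\[
c_h(X,P)=\|\xi-\zeta\|^2+\lambda\big(\|\xi\|^2+\|\zeta\|^2\big)+\Big(\frac{6\ell}{\lambda h}\Big)^2(t-t')^2.
\]
Let $G_i^h(X)$ and $\Gamma_i^h(X)$ be the infima of $c_h(X,\cdot)$ over $[0,1]\times Z_i$ and over $[0,1]\times K_i$, respectively. Set
\[
\Phi^h=\frac1L\sum_{i=1}^LG_i^h,\qquad\Gamma^h=\frac1L\sum_{i=1}^L\Gamma_i^h,\qquad\Psi(x)=\frac1L\sum_{i=1}^L\dist^2(x,K_i).
\]
The functions $\Gamma^h$ and $\Psi$ are convex, and $\Gamma^h\le\Phi^h$ on all of $\mathbb R\times H$.

Let $X\in V$. The choice $P=(t,z(t))$ gives $\Gamma_i^h(X)\le8\ell^2$. By Lemma \ref{hull}(b), each point of $K_i$ is within $\delta$ of $Z_{i+1}$. Moving $p$ by $\delta$ changes $\sqrt{c_h}$ by at most $\sqrt2\,\delta$. Hence
\begin{equation}\label{shift}
G_{i+1}^h(X)\le\Gamma_i^h(X)+8\ell\delta+2\delta^2<\Gamma_i^h(X)+\ell^2/L\le9\ell^2.
\end{equation}
Averaging over $i=0,\dots,L-1$ gives
\begin{equation}\label{close}
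\Phi^h\le\Gamma^h+9\ell^2/L\quad\text{on }V.
\end{equation}
By \eqref{shift}, for $X\in V$ and $i\ge1$ the infimum defining $G_i^h(X)$ may be restricted to points $P$ with
\begin{equation}\label{near}
|t-t'|\le\lambda h/2.
\end{equation}

{\bf Step 3. Three properties.}
Call $h$ {\it admissible} for $X=(t,x)$ if $h\le\min\{t,1-t\}$. We claim that, for $X\in V$,
\begin{align}
\Phi^h(X)&\le\Psi(x)+17\lambda\ell^2&&\text{for every }h>0,\label{P1}\\
\Psi(x)&\le\Phi^h(X)&&\text{for admissible }h,\label{P2}\\
\Phi^h(\widehat TX)&\le\Phi^h(X)+8\kappa&&\text{for admissible }h.\label{P3}
\end{align}

For \eqref{P1}, take $t'=t$ and let $p$ be the projection of $x$ onto $K_i$. Since $z(t)\in K_i$, we have $\|\zeta\|\le\|\xi\|\le2\ell$. Thus $\Gamma_i^h(X)\le\dist^2(x,K_i)+8\lambda\ell^2$. Now use \eqref{close}.

For the other two properties, let $P=(t',p)\in[0,1]\times Z_i$ satisfy \eqref{near}. With $k=1/(1+\lambda)$ we have $kt'\le t$ and $k(1-t')\le1-t$. So $z(t)+k\zeta$ is a convex combination of $p,z_0,z_1$ and belongs to $K_i$. Consequently
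\[
\dist^2(x,K_i)\le\|\xi-k\zeta\|^2\le k\|\xi-\zeta\|^2+(1-k)\|\xi\|^2\le c_h(X,P),
\]
which proves \eqref{P2}.

For $y\in U$ put $\alpha_y(s)=\|y-z(s)\|^2-\|Ty-z(s)\|^2+4\kappa$. This function is affine in $s$, and it is nonnegative on $[0,1]$ by Lemma \ref{hull}(a). The absolute value of its slope is therefore at most $\alpha_y(s)/\min\{s,1-s\}$ for every $s\in(0,1)$. Since $\min\{t',1-t'\}\ge h/2$, inequality \eqref{near} gives
\[
\alpha_x(t')-\alpha_x(t)\le\lambda\alpha_x(t),\qquad\alpha_p(t)-\alpha_p(t')\le\lambda\alpha_p(t').
\]
Write $\xi^+=Tx-z(t)$ and $\zeta^+=Tp-z(t')$. Expanding the squares, we obtain
\begin{align*}
\|\xi^+-\zeta^+\|^2-\|\xi-\zeta\|^2
&=\|Tx-Tp\|^2-\|x-p\|^2+\alpha_x(t')-\alpha_x(t)+\alpha_p(t)-\alpha_p(t')\\
&\le\lambda\big(\|\xi\|^2-\|\xi^+\|^2+\|\zeta\|^2-\|\zeta^+\|^2+8\kappa\big).
\end{align*}
Hence $c_h(\widehat TX,\widehat TP)\le c_h(X,P)+8\kappa$. As $TZ_i\subset Z_i$, this proves \eqref{P3}.

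{\bf Step 4. The inertial-like step.}
On the line $(1-s)X_{j-1}+sX_j$, the function $c_h(\cdot,P)$ is quadratic in $s$. Its coefficient $Q$ of $s^2$ does not depend on $P$, and
\[
\sqrt Q\le6\ell+\frac{6\ell|t_j-t_{j-1}|}{\lambda h}.
\]
Thus $\Phi^h-Qs^2$ is concave on this line. Apply Lemma \ref{jensen} to $\Phi^h$ and $\Gamma^h$, with $\varepsilon=9\lambda^4\ell^2$ from \eqref{close}. Since $\theta_j|t_j-t_{j-1}|=|t_{j+1}-t_{j-1}|$, we get
\begin{equation}\label{P4}
\Phi^h(W_j)\le(1-\theta_j)\Phi^h(X_{j-1})+\theta_j\Phi^h(X_j)+63\lambda\ell^2\Big(\theta_j+\frac{|t_{j+1}-t_{j-1}|}h\Big).
\end{equation}

{\bf Step 5. Summation.}
Let $h(t)$ be the largest power of $2$ not exceeding $\min\{t,1-t\}$. The interval $[\ell/4,1-\ell/4]$ splits into at most $\Lambda=2\log_2(8/\ell)$ intervals, called cells, such that $h(t)$ is constant on each cell and is at least its length. Put $h_j=h(t_j)$ and $\phi_j=\Phi^{h_j}(X_j)$.

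If $t_{j-1}$ and $t_{j+1}$ lie in the same cell, then \eqref{P1}--\eqref{P4} give
\[
\phi_{j+1}\le\max\{\phi_{j-1},\phi_j\}+\lambda\ell^2\Big(80\theta_j+63\frac{|t_{j+1}-t_{j-1}|}{h_{j+1}}\Big)+8\kappa.
\]
Otherwise, \eqref{P1}--\eqref{P3} and the convexity of $\Psi$ give
\[
\phi_{j+1}\le\Psi(w_j)+17\lambda\ell^2+8\kappa\le\max\{\phi_{j-1},\phi_j\}+17\lambda\ell^2+8\kappa.
\]
The two subsequences of $\{t_j\}$ are monotone. So the quotients in steps of the first kind sum to at most $2\Lambda$, and there are at most $2\Lambda$ steps of the second kind. Also $\phi_{m-1},\phi_m\le17\lambda\ell^2$ by \eqref{P1}, because $\Psi$ vanishes on $Z(\epsilon)$. Therefore
\[
\max\{\phi_n,\phi_{n+1}\}\le\lambda\ell^2\big(25+80S(m,n)+160\Lambda\big).
\]
Since $\dist^2(x_j,K_L)\le\Psi(x_j)\le\phi_j$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Throughout, $n$ is large in terms of $\nu$ only. Put
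\[
\beta=e^{-(\log\log n)^2},\quad\sigma=(\log n)^{1/24},\quad L=\lfloor(\log n)^{1/3}\rfloor,\quad J=\Big\lfloor\frac{\log\log n}{2\log8}\Big\rfloor.
\]
If $S(1,n)\ge1/\beta$, then Lemma \ref{energy} with $m=1$ and $y=0$ gives $\|e_n\|^2\le240\beta/\nu$, which suffices. So by Lemma \ref{energy}(b) we may assume that
\begin{equation}\label{sum}
\sum_{j=1}^n\|e_j\|^2\le\frac3{\nu\beta}.
\end{equation}

For $0\le i\le J$ let $M_i=n^{8^{-i}}$, $m_i=n+1-\lfloor M_i\rfloor$ and $\kappa_i=M_i^{-2}$. Then $\log M_i\ge\sqrt{\log n}$, so $M_i$ exceeds any fixed power of $1/\beta$. Define
\[
\bar q_i=\max\{\beta,q_{m_i}\},\qquad\ell_i=\max\big\{\beta,\dist(x_{m_i-1},K(\kappa_i)),\dist(x_{m_i},K(\kappa_i))\big\}.
\]
The numbers $\bar q_i\le4$ are nonincreasing, and $\ell_i\le1$. By Lemma \ref{hull}(a) and convexity,
\begin{equation}\label{stay}
\dist^2(x_j,K(\kappa_i))\le\ell_i^2+4M_i\kappa_i\le4\ell_i^2,\qquad m_i-1\le j\le n+1.
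\end{equation}
In particular, $\ell_{i+1}\le2\ell_i$.

Fix $i<J$. The interval $[m_i,m_{i+1}-2]$ contains at least $M_i/5$ disjoint pairs of consecutive integers. By \eqref{sum}, there is $m$ with $m_i+2\le m<m_{i+1}$ and
\[
\|e_{m-2}\|^2+\|e_{m-1}\|^2\le\frac{15}{\nu\beta M_i}\le M_i^{-2/3}.
\]
Thus $x_{m-1},x_m\in Z(M_i^{-1/3})$. There are two cases.

{\bf Case 1.} $S(m,m_{i+1}-1)\ge\sigma$. Apply Lemma \ref{energy}(c) with $y=x_m$ and $a=\|d_m\|\le q_{m-1}\le\bar q_i$. It gives
\[
q_{m_{i+1}}^2\le\frac{240}\nu\Big(\frac{\bar q_i^{\,2}}\sigma+M_i^{-1/3}\Big)\le\sigma^{-2/3}\bar q_i^{\,2}.
\]
Hence $\bar q_{i+1}\le\max\{\beta,\sigma^{-1/3}\bar q_i\}$.

{\bf Case 2.} $S(m,m_{i+1}-1)<\sigma$. Apply Lemma \ref{tube} on $[m,m_{i+1}-1]$ with $\ell=\min\{1,2\ell_i\}$, $\kappa=\kappa_i$ and $\epsilon=M_i^{-1/3}$. Its hypotheses hold by \eqref{stay}, because $0\in K(\kappa_i)$ and $M_i\kappa_i\le\beta^2/L$. Moreover $L\log(20L/\beta)=o(\sqrt{\log n})$, so
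\[
\epsilon(20L/\ell)^L\le M_i^{-1/4}=\kappa_{i+1}.
\]
Since $L^{1/4}\sim\sigma^2$ and $\log_2(8/\beta)=o(\sigma)$, we get $\ell_{i+1}\le\max\{\beta,\sigma^{-1/3}\ell_i\}$.

One of the two cases occurs for at least $J/2$ values of $i$. Hence
\[
\min\{\bar q_J,\ell_J\}\le4\cdot2^J\max\{\beta,\sigma^{-J/6}\}.
\]
We have $\|e_n\|\le\bar q_J$. By \eqref{stay}, $w_n$ is within $2\ell_J$ of a point of $K(\kappa_J)$, whose residual is at most $2\sqrt{\kappa_J}\le\beta$. As $r$ is $2$-Lipschitz, we also have $\|e_n\|\le5\ell_J$. Therefore
\[
\log\|e_n\|\le-(1+o(1))\frac{(\log\log n)^2}{288\log8},
\]
and $288\log8<600$. The last assertions of the theorem follow from Fact 2 and the demiclosedness of $I-T$.
\end{proof}

\begin{remark}
Lemma \ref{energy} gives two further bounds under {\bf C1}--{\bf C2}:
\[
\min_{1\le j\le n}r(x_{j+1})^2\le\frac{2D^2}{\nu n},\qquad r(x_{n+1})^2\le\frac{240D^2}{\nu(1+\theta_1+\dots+\theta_n)}.
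\]
So the best iterate always has the classical rate, and so does the last one if $\inf\theta_n>0$. The classical rate also holds for $\theta_n\equiv0$. The slow runs lie between these two regimes.
\end{remark}

\subsection{Sharpness of the Rate}

We prescribe a trajectory and obtain the operator by monotone extension. This is the usual device of operator interpolation \cite{RTBG}. Curves with a prescribed correlation function were recently used for a different counterexample by Bauschke and Tung \cite{BT}.

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to treat separable $H$. After rescaling $A$ we may take $\tau=1$. Let the family of iterates whose parity differs from that of $n$ start at $0$, and use the parameter $0$ in all its steps. It then stays at $0$. The other family obeys
\begin{equation}\label{u}
u_{k+1}=T\big((1-\eta_k)u_k\big),\qquad T=J_1^A,
\end{equation}
where the numbers $\eta_k\in[0,1]$ are at our disposal. We have $x_n=u_N$ with $N=\lfloor n/2\rfloor$.

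{\bf Step 1. Travelling bumps.}
Let $\varphi(v)=\sqrt2\sin(\pi v)$ on $[0,1]$ and $\varphi=0$ elsewhere. The map $s\mapsto\varphi(\cdot-s)$ is a $C^1$ curve of speed $\pi$ on the unit sphere of $L^2(\mathbb R)$. Its correlation $\psi(\Delta)=\langle\varphi,\varphi(\cdot-\Delta)\rangle$ vanishes for $\Delta\ge1$. On $[0,1]$,
\[
\psi(\Delta)=(1-\Delta)\cos\pi\Delta+\tfrac1\pi\sin\pi\Delta,\qquad\dot\psi(\Delta)=-\pi(1-\Delta)\sin\pi\Delta.
\]
Hence $0\le\psi\le1$ and $-\pi\le\dot\psi\le0$ for $\Delta\ge0$, and
\begin{equation}\label{psi}
\dot\psi(\Delta)\le-\pi\Delta\quad(0\le\Delta\le\tfrac12),\qquad\psi(\Delta)\le1/\pi\quad(\Delta\ge\tfrac12).
\end{equation}

Consider a curve $b(t)=\rho(t)\varphi(\cdot-s(t))$ with {\it amplitude} $\rho>0$, {\it speed} $\omega=\dot s>0$ and {\it damping} $\mu=-\dot\rho\ge0$. Take times $t'<t$, let primes denote values at $t'$, and put $\Delta=s-s'$. Differentiating $\frac12\|b(t)-b(t')\|^2$ under a common shift of both times gives
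\begin{equation}\label{pair}
\begin{split}
\Pi&:=\langle\dot b(t)-\dot b(t'),b(t)-b(t')\rangle\\
&=-\mu\big(\rho-\rho'\psi(\Delta)\big)-\mu'\big(\rho'-\rho\psi(\Delta)\big)-\rho\rho'(\omega-\omega')\dot\psi(\Delta).
\end{split}
\end{equation}
This formula remains valid if the amplitude jumps between $t'$ and $t$. It has three immediate consequences:
\begin{itemize}
\item[(F1)] $\Pi\le0$ if $\Delta\ge1$;
\item[(F2)] $\Pi=0$ if $\mu=\mu'=0$ and $\omega=\omega'$;
\item[(F3)] $\Pi\le0$ if $\mu=\mu'$ and $\omega=\omega'$.
\end{itemize}

{\bf Step 2. The curve.}
Put $l=\log\log n$, $a_0=\lceil\frac34\log_2N\rceil$ and $a_{j+1}=\lceil\frac34a_j\rceil$. Let $J$ be the last index with $a_J\ge50l^2$. Then $a_J<67l^2$. Also $J\le\log a_0/\log(4/3)$, because $a_{j+1}-4\le\frac34(a_j-4)$. Set
\[
\eta=\frac1{4a_0},\qquad\chi=\frac{\eta^2}{100}.
\]
Since $\log(1/\chi)=2l+O(1)$ and $2/\log(4/3)<7$, for large $n$ we have
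\begin{equation}\label{amp}
\chi^J/4\ge e^{-7l^2}.
\end{equation}

We construct $y(t)=(b_0(t),\dots,b_J(t))\in L^2(\mathbb R)^{J+1}$ from $J+1$ bumps. At time $0$ all have position $0$ and speed $2^{-a_0}$, and $b_i$ has amplitude $\chi^i/2$. Amplitudes and speeds stay constant except as described next.

For $j=0,\dots,J-1$ in turn, we perform one {\it stage} for each $a=a_j,a_j-1,\dots,a_{j+1}+1$. In these stages $b_j$ is called the {\it carrier}, and it has speed $2^{-a_j}$. The block $(b_{j+1},\dots,b_J)$ is called the {\it passenger}. Its components have a common position and speed, and their amplitudes change in proportion. In \eqref{pair} it therefore counts as one bump, whose amplitude is the Euclidean norm of the amplitudes of its components.

Let $R$ and $\rho$ be the amplitudes of the carrier and the passenger at the start of a stage. The passenger enters the stage with speed $2^{-a}$. The stage has four parts.
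\begin{enumerate}
\item {\it Wait} for time $2^{a_j}$.
\item {\it Brake} for time $2^{a+1}$. The passenger has speed $2^{-a-1}$. Its amplitude decreases linearly from $\rho$ to $\rho-\eta\rho$, and that of the carrier from $R$ to $R-\eta\rho$.
\item {\it Jump}. Multiply the whole vector $y$ by $1-\eta$, and give the passenger the speed $2^{-a+1}$.
\item {\it Wait} for time $2^{a_j}$.
\end{enumerate}
There are at most $a_0$ stages. Their total duration is at most $4a_02^{a_0}\le N/2$. We place them consecutively, so that the last one ends at time $N$, and we continue $y$ up to time $N+2^{a_J}$.

As long as $\rho\le R$, a stage multiplies every amplitude by a factor in $[(1-\eta)^2,1]$. By induction, the amplitude of $b_i$ stays in $[\chi^i/4,\chi^i/2]$. Hence $\|y\|\le1$, and in every stage
\begin{equation}\label{ratio}
\rho\le4\chi R=\eta^2R/25.
\end{equation}

{\bf Step 3. Monotonicity.}
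We show that
\begin{equation}\label{mono}
\langle\dot y(t)-\dot y(t'),y(t)-y(t')\rangle\le0
\end{equation}
whenever $t'<t$ are not break points. If $[t',t]$ meets no braking period, this follows from (F2).

Suppose that $[t',t]$ meets at least two braking periods. Then it contains a full waiting period of each stage concerned. Every component that is the carrier or part of the passenger in one of these stages has therefore moved by at least $1$, so (F1) applies to it. To all other components (F2) applies.

Suppose finally that $[t',t]$ meets exactly one braking period. By (F2), only its carrier and its passenger contribute. Call their contributions $\Pi_c$ and $\Pi_p$. Change time affinely so that the braking period is $[0,1]$. The passenger then has speed $2$ before it, $1$ during it and $4$ after it. Both dampings equal $\eta\rho$ during it.

{\bf Case 1.} $0<t'<t<1$. Both contributions are nonpositive by (F3).

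{\bf Case 2.} $t'<0$ and $t>1$. Then $\Pi_c=0$ by (F2), and $\Pi_p\le0$ by (F1).

{\bf Case 3.} $t'<0<t<1$. The passenger has moved by some $\Delta\ge t$, and \eqref{pair} gives
\[
\Pi_c\le\eta^2\rho^2t,\qquad\Pi_p=-\eta\rho^2\big(1-\eta t-\psi(\Delta)\big)+\rho^2(1-\eta t)\dot\psi(\Delta).
\]
Now use \eqref{psi}. If $\Delta\le1/2$, the sum is at most $\rho^2t(2\eta^2-\pi(1-\eta))$. If $\Delta\ge1/2$, it is at most $\eta\rho^2(2\eta-1+1/\pi)$. Both numbers are negative because $\eta\le1/4$.

{\bf Case 4.} $0<t'<1<t$. Between these times the carrier has lost at least $\eta(R-\eta\rho)\ge\eta R/2$ of its amplitude. So \eqref{pair} gives
\[
\Pi_c\le-\eta^2\rho R/2,\qquad\Pi_p\le3\pi\rho^2.
\]
The sum is negative by \eqref{ratio}.

This proves \eqref{mono}. We also have $\langle\dot y,y\rangle\le0$. Thus the pairs $(y(t),-\dot y(t))$, together with $(0,0)$, form a monotone set. Let $A$ be a maximal monotone extension of this set. Its graph is closed, so it also contains the one-sided limits of these pairs at the break points.

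{\bf Step 4. Passing to the iteration.}
All break points are integers. In \eqref{u} take $u_0=y(0)$, let $\eta_k=\eta$ at the jump times, and let $\eta_k=0$ otherwise. At most $a_0\le\log_2n$ parameters are nonzero, and their sum is at most $1/4$.

The curve consists of at most $3a_0+2$ smooth pieces. A piece in a stage with carrier $b_j$ has length at most $2^{a_j+1}$, and on it $\|\dot y\|\le4\cdot2^{-a_{j+1}}\le4\cdot2^{-3a_j/4}$. Its error in Lemma \ref{CL} is therefore at most $12\cdot2^{-a_j/4}$. For the initial piece the error is at most $8\sqrt N\,2^{-a_0}\le8\cdot2^{-a_0/3}$. For the final piece it is at most $8\cdot2^{-a_J/2}$.

Neither $T$ nor a jump enlarges an existing error. So at the times $k=N$ and $k=N+2^{a_J}$,
\[
\|u_k-y(k)\|\le12(3a_0+2)2^{-a_J/4}\le e^{-8l^2}.
\]
Between these two times $b_J$ moves by $1$ and becomes orthogonal to its former value. Since the residual does not increase along an orbit of $T$, \eqref{amp} yields
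\[
2^{a_J}r(u_N)\ge\|u_N-T^{2^{a_J}}u_N\|\ge\sqrt2\,e^{-7l^2}-2e^{-8l^2}.
\]
As $a_J<67l^2$, we obtain $r(u_N)\ge e^{-54l^2}$. This proves (i).

{\bf Step 5. A single example.}
Choose large even integers $n_1<n_2<\cdots$ with $\log\log n_i\ge n_{i-1}+i$ for $i\ge2$. In the construction for $n_i$, insert into the initial piece all the jumps used for $n_1,\dots,n_{i-1}$, with their own factors. This multiplies the rest of the curve by a constant in $[(3/4)^i,1]$.

Inequality \eqref{mono} still holds. If $[t',t]$ contains no inserted jump, Step 3 applies by homogeneity. If it contains one and meets no braking period, (F2) applies. Otherwise it contains the first waiting period, and (F1) applies to all components.

The number of pieces grows by at most $n_{i-1}\le a_0$, so the error is still at most $e^{-8l^2}$. Now scale the $i$th example by $2^{-i}$. Since $(3/8)^i\ge e^{-l}$, its residual at index $n_i$ is at least $e^{-55l^2}$. The jumps used for later examples come after this index and do not affect it.

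Take the Hilbert direct sum of the scaled examples, with all the jumps. The direct sum of their resolvents is firmly nonexpansive and fixes $0$, so it is the resolvent of a maximal monotone operator. The iteration acts componentwise, and the initial point lies in $U$. This proves (ii).
\end{proof}

\begin{remark}
Part (i) also holds in dimension at most $n+2$. Let $E$ be the span of $x_0,\dots,x_n$ and $Tx_n$. The map $P_ET|_E$ is firmly nonexpansive and gives the same iterates and the same residual.
\end{remark}

\section{Applications}

\subsection{Convex Optimization}

Let $f$ be proper, convex and lower semicontinuous. Let $g$ be convex with a $1/\gamma$-Lipschitz gradient. Minimizing $F=f+g$ is problem \eqref{prob} with $A=\partial f$ and $B=\nabla g$. Here $F$ is a convex quantity that does not increase under $T$, and this restores a polynomial rate.

\begin{theorem}\label{convex}
Assume {\bf C2} and let $0<\tau\le\gamma$. For all parameters in $[0,1]$ and all $n\ge2$, Algorithm 3.1 satisfies
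\[
F(x_n)-\min F\le\frac{D^2}{\tau(n-1)},\qquad r(x_n)\le D\sqrt{\frac2{n-1}}.
\]
The order $n^{-1/2}$ of the second bound cannot be improved, even in $\mathbb R^2$.
\end{theorem}

\begin{proof}
Assume that $\min F=0$. The proximal gradient inequality \cite[Lemma 2.3]{BeT} reads
\begin{equation}\label{pg}
2\tau F(Tw)+\|Tw-y\|^2\le2\tau F(y)+\|w-y\|^2,\qquad w,y\in H.
\end{equation}
We claim that $\|x_j-z\|^2+\tau(j-1)F(x_j)\le D^2$ for $j\ge2$. For $j=2,3$ this follows from \eqref{pg} with $y=z$. If it holds for $j-1$ and $j$, then convexity gives
\[
\|w_j-z\|^2+\tau(j-2)F(w_j)\le D^2.
\]
By \eqref{pg}, $F(x_{j+1})\le F(w_j)$ and $2\tau F(x_{j+1})+\|x_{j+1}-z\|^2\le\|w_j-z\|^2$. The claim follows for $j+1$.

Taking $w=y=x_n$ in \eqref{pg} gives $r(x_n)^2\le2\tau F(x_n)$. Sharpness is shown in Example 5.3.
\end{proof}

\subsection{Variational Inequality Problem}

Let $C\subset H$ be nonempty, closed and convex. The problem of finding $x^*\in C$ with $\langle Bx^*,y-x^*\rangle\ge0$ for all $y\in C$ is \eqref{prob} with $A$ equal to the normal cone of $C$. Then $T=P_C(I-\tau B)$.

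\begin{theorem}
For solvable variational inequalities with a $\gamma$-cocoercive operator and a constant step $\tau\in(0,2\gamma)$, the bound of Theorem \ref{upper} holds. If $\tau\in[\gamma,2\gamma)$ and $H$ is infinite-dimensional, the worst-case residual over this class, all parameters in $[0,1]$, and $D\le1$ is $\exp(-\Theta((\log\log n)^2))$.
\end{theorem}

\begin{proof}
The upper bound is a special case of Theorem \ref{upper}. For the lower bound, let $T_0$ be the resolvent from Theorem \ref{lower}, and take $C=H$ and $B=(I-T_0)/\tau$. Since $I-T_0$ is firmly nonexpansive, $B$ is $\tau$-cocoercive, and hence $\gamma$-cocoercive. Moreover $P_C(I-\tau B)=T_0$.
\end{proof}

\section{Examples}

The lower bound in \eqref{main} exceeds $n^{-1/2}$ only for values of $n$ far beyond the reach of computation. We therefore give exact examples in place of numerical tests.

\vskip2mm
{\bf Example 5.1.} (Two families.) Let $A=B=0$, $\theta_n\equiv0$ and $x_0\ne x_1$. Then $x_{2k}=x_0$ and $x_{2k+1}=x_1$ for all $k$. So the conclusion of Theorem \ref{upper} on cluster points cannot be strengthened to weak convergence.

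\vskip2mm
{\bf Example 5.2.} (Affine problems.) Suppose that $T$ is affine, as in the first two experiments of \cite{TZ}. By induction, $x_n$ is a convex combination of points $T^jx_0$ and $T^jx_1$ with $j\ge\lfloor n/2\rfloor$. By Facts 1 and 2, such a point has residual at most $D/\sqrt{\nu(j+1)}$. The function $r$ is convex in this case, so $r(x_n)\le D\sqrt{2/(\nu n)}$ for all parameters. Affine test problems therefore c, in particular, never show the slow rate.

\vskip2mm
{\bf Example 5.3.} (One inertial-like step.) Take $g=0$ and, after rescaling $f$, take $\tau=1$. For $n\ge2$ let $N=\lfloor n/2\rfloor$ and $\epsilon=1/(16N)$. Define on $\mathbb R^2$
\[
f(a,b)=\max\big\{0,\ 4\epsilon(a-\tfrac12),\ \epsilon a+\tfrac13\sqrt\epsilon\,b\big\}.
\]
The origin is a minimizer. Run \eqref{u} from $u_0=(1,0)$, with $\eta_{N-1}=1/2$ and all other parameters zero.

The second affine function is the strict maximum for $b=0$ and $a>2/3$. Hence $u_k=(1-4k\epsilon,0)$ for $k<N$. At $u_{N-1}/2$ the third affine function has value at least $3\epsilon/8$, and the second is nonpositive. A step along the negative gradient of the third function lowers it by $\epsilon^2+\epsilon/9<3\epsilon/16$, and also lowers the second. So the third function remains the strict maximum after two such steps, and these steps are the proximal steps. Therefore
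\[
r(x_n)\ge\frac{\sqrt\epsilon}3\ge\frac1{12\sqrt n}.
\]

\section{Conclusion}

For solvable null point problems with a cocoercive forward operator and a constant step in $(0,2\gamma)$, leaving the inertial-like parameters free in $[0,1]$ has the following consequences.

(i) The residual tends to zero, uniformly over the parameters and over the operators, for a given bound on the initial distance.

(ii) The dimension-free worst-case rate of the last iterate is $\exp(-\Theta((\log\log n)^2))$. At most $\log_2n$ inertial-like steps are enough to produce it.

(iii) The rate $O(n^{-1/2})$ survives for the best iterate, for parameters bounded away from zero, for affine maps, and for convex minimization with step at most $\gamma$.

We have not determined the constant in the exponent of \eqref{main}, nor the worst case in a fixed finite dimension. For the variable step sizes allowed in \cite{TZ} our lower bound still applies, but we do not prove an upper bound.

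\end{document}
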